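\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf The tightest $Z$-eigenvalue localization set obtainable from the row inequalities and $|x_i|\le1$, and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Zhao's Brauer-type bound for $Z$-eigenvalues uses two facts: the triangle inequality in each row, and $|x_i|\le1$. We determine the tightest localization set that these facts can give. It is a disc. Although its radius is the value of a nonconvex problem, it obeys a min--max formula whose optimum is found greedily, and it can be computed to any relative accuracy in polynomial time. As an application, for every real tensor of order $m\ge3$ and dimension $n$ we obtain a polynomial-time upper bound within a factor $O_m((n/\log n)^{(m-2)/2})$ of the best bound valid for all tensors with entries of no larger modulus. Bounds from two row inequalities, the $H$-spectral radius and the spectral norm admit no factor depending only on $m$ and $n$. Assuming the planted dense subhypergraph conjecture, and for $m\ge105$, no polynomial-time bound lowers our exponent by $5\sqrt m$.

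\section{Introduction}
Throughout, $m\ge3$, $n\ge2$ and $N=\{1,\dots,n\}$. Let $\mathbb{R}^{[m,n]}$ be the space of real tensors $\A=(a_{i_1\cdots i_m})$ with indices in $N$. Moduli and inequalities of vectors and tensors are taken entrywise, and $\one$ is the all-ones vector. Put
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T\A x^{m-1}.
\]
A real number $\lambda$ is a $Z$-eigenvalue \cite{qi,lim} if $\A x^{m-1}=\lambda x$ for a real vector with $\|x\|_2=1$. We write $\sigma(\A)$ for the set of $Z$-eigenvalues and $\varrho(\A)$ for their largest modulus. The tensor is weakly symmetric \cite{cpz} if $\nabla\A x^m=m\A x^{m-1}$. The $H$-spectral radius is denoted by $\rho_H$.

The Ger\v{s}gorin-type theorem for $Z$-eigenvalues reads as follows.

\begin{thm}\emph{\cite[Theorem 3.1]{wzc}}
If $\A\in\mathbb{R}^{[m,n]}$ and $\lambda\in\sigma(\A)$, then $|\lambda|\le\max_iR_i$, where $R_i=\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$.
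\end{thm}

Zhao \cite{zhao} splits $R_i=r_i^{\Delta_j}+r_i^{\overline\Delta_j}$, where the first part collects the entries with $j\in\{i_2,\dots,i_m\}$. Let $\bar\Omega_{i,j}$ be the Perron root of
\[
C_{i,j}=\begin{pmatrix}r_i^{\overline\Delta_j}&r_i^{\Delta_j}\\[1mm] r_j^{\overline\Delta_j}&r_j^{\Delta_j}\end{pmatrix}.
\]
His bound, which improves those of \cite{wzc} listed in \cite[Theorem 7]{zhao}, is the following. (The original is the maximum of this term and another that never exceeds it.)

\begin{thm}\emph{\cite[Theorem 6]{zhao}}\label{zhao}
If $\A\in\mathbb{R}^{[m,n]}$ is weakly symmetric and nonnegative, then
\[
\varrho(\A)\le\Omega_{max}(\A)=\max_{i\in N}\min_{j\ne i}\min\{R_i,\bar\Omega_{i,j}\}.
\]
\end{thm}

Later sets, such as those in \cite{zhao2,sang}, split two rows in other ways. Some recent ones, such as the Pareto versions in \cite{szs}, also estimate products of components by means of $\|x\|_2=1$. Bounds with a guaranteed ratio come from polynomial optimization.

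\begin{thm}\emph{\cite{so}, \cite[Theorem 1.1]{bgglt}}\label{known}
For fixed $m$, the number $\max_{\|x\|_2=1}|\A x^m|$ can be approximated in polynomial time within a factor $O((n/\log n)^{(m-2)/2})$, and within $O(n^{(m-2)/4})$ if $\A\ge0$.
\end{thm}

This maximum equals $\varrho(\A)$ for weakly symmetric tensors, but it can be far larger in general. For an arbitrary tensor, the benchmark for bounds that increase with the moduli of the entries is
\[
\varrho^*(\A)=\max\{|\lambda|:\lambda\in\sigma(\B),\ \B\in\mathbb{R}^{[m,n]},\ |\B|\le|\A|\}.
\]
It equals $\varrho(\A)$ for weakly symmetric nonnegative tensors (Lemma \ref{basic}), so it is NP-hard to compute \cite{nes}.

The proof of Theorem \ref{zhao} keeps every component of the eigenvector at its a priori bound $1$, except the $j$th, and solves row $j$ for that one. What happens if one goes on releasing components? We show that after $n$ steps the process reaches the best bound that the row inequalities and $|x_i|\le1$ can give, and that each step is a convex problem (Theorems \ref{main} and \ref{poly}). This yields what is, to our knowledge, the first polynomial-time bound with a guaranteed ratio to $\varrho^*(\A)$ for all real tensors (Theorem \ref{ratio}). Under a standard average-case conjecture, its exponent is asymptotically optimal as $m\to\infty$ (Theorem \ref{hard}). We do not improve the second factor in Theorem \ref{known}, which remains better than ours for weakly symmetric nonnegative tensors.

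Releasing saturated constraints one after another is the idea of the fictitious default algorithm \cite{en} and of max-strategy iteration for monotone concave systems \cite{gs}. For a fixed $\lambda$, our process is a form of the latter in logarithmic coordinates. The greedy order follows the smallest-last order of a graph \cite{mb}.

\section{Main results}
In this section we identify the optimal set, compute it, and compare it with Theorem \ref{zhao}. Write $F(x)=|\A|x^{m-1}$. Call $(\lambda,x)$ a \emph{subeigenpair} if
\begin{equation}\label{sub}
\lambda\ge0,\qquad x\ge0,\qquad x\ne0,\qquad \lambda x_i\le F_i(x)\quad(i\in N).
\end{equation}
By homogeneity,
\begin{equation}\label{scale}
(\lambda,x)\text{ is a subeigenpair}\ \Longrightarrow\ (c^{m-2}\lambda,cx)\text{ is a subeigenpair for all }c>0.
\end{equation}
Define
\[
\Lambda(\A)=\max\{\lambda:(\lambda,x)\text{ is a subeigenpair with }x\le\one\}.
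\]
By (\ref{scale}) and compactness, the maximum is attained at some $x$ with $\|x\|_\infty=1$. Every $\lambda\in[0,\Lambda(\A)]$ forms a subeigenpair with this $x$. Hence a localization set deduced only from the inequalities $|z||x_i|\le F_i(|x|)$ and $0<\|x\|_\infty\le1$ must contain the disc
\[
\Gamma(\A)=\{z\in\mathbb{C}:|z|\le\Lambda(\A)\}.
\]

\begin{lem}\label{basic}
The number $\varrho^*(\A)$ is the largest $\lambda$ in a subeigenpair with $\|x\|_2=1$. If $\A$ is weakly symmetric and nonnegative, then $\varrho^*(\A)=\varrho(\A)$.
\end{lem}
\begin{proof}
If $|\B|\le|\A|$, $\B x^{m-1}=\lambda x$ and $x\neq0$, then $(|\lambda|,|x|)$ is a subeigenpair. Conversely, given a subeigenpair, multiply row $i$ of $|\A|$ by $\lambda x_i/F_i(x)\in[0,1]$, or by $0$ if $F_i(x)=0$. The resulting tensor satisfies $\B x^{m-1}=\lambda x$. For the last claim, which goes back to \cite{cpz}, a subeigenpair with $\|x\|_2=1$ has $\lambda\le\A x^m$, and the maximum of $\A x^m$ on the sphere is a $Z$-eigenvalue by Lagrange's rule.
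\end{proof}

The constraints (\ref{sub}) are not convex, in $x$ or in $\log x$. We therefore work with the opposite inequalities. For $S\subseteq N$ and $t\in S$, put
\[
Y_S=\{y:0<y\le\one,\ y_i=1\text{ for }i\in S\},\qquad
\mu(S,t)=\inf_{y\in Y_S}\ \max_{i\in(N\setminus S)\cup\{t\}}\frac{F_i(y)}{y_i}.
\]
Given $\lambda>0$, say that $y$ is \emph{strict off $S$} if $F_i(y)<\lambda y_i$ for all $i\notin S$. Thus $\mu(S,t)<\lambda$ exactly when some $y\in Y_S$ is strict off $S\setminus\{t\}$.

\begin{lem}\label{slide}
Let $(\lambda,x)$ be a subeigenpair with $\lambda>0$, and let $y,y'\in Y_S$ both be strict off $S$. If $x\le y$, then $x\le y'$.
\end{lem}
\begin{proof}
For $0\le\theta\le1$ put $y_i(\theta)=y_i^{1-\theta}(y'_i)^\theta$. By H\"older's inequality, for $i\notin S$,
\[
F_i(y(\theta))\le F_i(y)^{1-\theta}F_i(y')^\theta<\lambda y_i(\theta).
\]
Let $\theta^*$ be the largest $\theta\in[0,1]$ with $x\le y(\theta)$. For $i\notin S$,
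\[
\lambda x_i\le F_i(x)\le F_i(y(\theta^*))<\lambda y_i(\theta^*),
\]
and for $i\in S$ the coordinate $y_i(\theta)$ is constant. If $\theta^*<1$, it could therefore be increased. Hence $\theta^*=1$.
\end{proof}

\begin{lem}\label{release}
Let $S\ne\emptyset$ and $\lambda>\Lambda(\A)$. If some $y\in Y_S$ is strict off $S$, then $\mu(S,t)<\lambda$ for some $t\in S$.
\end{lem}
\begin{proof}
Consider the map that replaces $x_i$ by $F_i(x)/\lambda+\delta$ for every $i\notin S$. For small $\delta>0$ it sends the compact convex set $\{0\le x\le y:x_i=1\text{ for }i\in S\}$ into itself. By Brouwer's theorem it has a fixed point $x^\delta$, which lies in $Y_S$ and is strict off $S$.

Suppose that $F_t(x^\delta)\ge\lambda$ for all $t\in S$ and all small $\delta$. Then a limit point $x$ of $x^\delta$ as $\delta\to0$ satisfies $\lambda x\le F(x)$ and $\|x\|_\infty=1$, contrary to $\lambda>\Lambda(\A)$. So some $x^\delta$ is strict off $S\setminus\{t\}$ for some $t\in S$.
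\end{proof}

For an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $N$, let $S_k=\{\pi_k,\dots,\pi_n\}$ and $S_{n+1}=\emptyset$. Call $\pi$ \emph{greedy} if each $\pi_k$ minimizes $\mu(S_k,t)$ over $t\in S_k$.

\begin{thm}\label{main}
Let $\A\in\mathbb{R}^{[m,n]}$. Then $\sigma(\A)\subseteq\Gamma(\A)$, and
\[
\Lambda(\A)=\min_\pi\ \max_{1\le k\le n}\mu(S_k,\pi_k).
\]
Every greedy ordering attains the minimum.
\end{thm}
\begin{proof}
The inclusion follows from Lemma \ref{basic}, since $\|x\|_\infty\le\|x\|_2$.

Fix any $\pi$, and suppose that $\lambda=\Lambda(\A)$ exceeds every $\mu(S_k,\pi_k)$. Take a subeigenpair $(\lambda,x)$ with $\|x\|_\infty=1$. For each $k$ take $y^k\in Y_{S_k}$ strict off $S_{k+1}$. We have $x\le\one=y^1$. For $k<n$, both $y^k$ and $y^{k+1}$ lie in $Y_{S_{k+1}}$ and are strict off $S_{k+1}$. By Lemma \ref{slide} and induction, $x\le y^k$ for all $k$. Consequently
\[
\lambda x_{\pi_k}\le F_{\pi_k}(x)\le F_{\pi_k}(y^k)<\lambda\qquad(1\le k\le n),
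\]
which contradicts $\|x\|_\infty=1$. Thus
\begin{equation}\label{upper}
\Lambda(\A)\le\max_k\mu(S_k,\pi_k)\quad\text{for every }\pi.
\end{equation}

For the converse, put $\mu_0=0$ and $\mu_k=\mu(S_k,\pi_k)$. If $\lambda>\max\{\Lambda(\A),\mu_{k-1}\}$, then some $y\in Y_{S_k}$ is strict off $S_k$. For $k=1$ take $y=\one$, and for $k>1$ use $\mu_{k-1}<\lambda$ and $Y_{S_{k-1}}\subseteq Y_{S_k}$. Lemma \ref{release} now gives, for every $\pi$,
\begin{equation}\label{step}
\min_{t\in S_k}\mu(S_k,t)\le\max\{\Lambda(\A),\mu_{k-1}\}.
\end{equation}
For a greedy ordering the left side is $\mu_k$, so $\mu_k\le\Lambda(\A)$ for all $k$ by induction.
\end{proof}

A greedy ordering requires $n(n+1)/2$ values of $\mu$, each given by a geometric program. These infima need not be attained, so the running time needs an argument. Bounds of a similar kind for entropy maximization appear in \cite{sv}.

\begin{thm}\label{poly}
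Given a rational tensor $\A$ and a rational $0<\varepsilon<1$, one can compute a number between $\Lambda(\A)$ and $(1+\varepsilon)\Lambda(\A)$ in time polynomial in $m$, $n$ and the bit lengths of $\A$ and $\varepsilon$.
\end{thm}
\begin{proof}
Assume $\A\ne0$. Let $a$ be the smallest nonzero modulus of an entry, and put $R=\max_iR_i$ and $\delta=\varepsilon a/(2n)$. Choose an integer $B\ge1$ of polynomial size with $e^B\ge R/\delta\geq R/a$.

We first approximate $\mu(S,t)$. Substitute $y_i=e^{v_i}$, where $v\le0$ and $v_i=0$ on $S$. The objective becomes
\[
f(v)=\max_{i\in(N\setminus S)\cup\{t\}}\ \sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|\,e^{\ell(v)},\qquad \ell(v)=v_{i_2}+\dots+v_{i_m}-v_i.
\]
Since $f(0)\le R$, only points with $f(v)\le R$ matter. At such a point, $\ell(v)\le B$ for each form $\ell$ that has a nonzero coefficient in $f$. Consider the polyhedron
\[
\{w\le0:\ w_i=0\text{ on }S,\ \ \ell(w)\le\max\{\ell(v),-B\}\text{ for all these forms }\ell\}.
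\]
It contains $v$ and no line, so it has a vertex $w$. The constraint rows are integer vectors of Euclidean norm at most $m$, and the right sides lie in $[-B,B]$. Cramer's rule and Hadamard's inequality give $\|w\|_\infty\le M:=nm^nB$. Moreover,
\[
f(w)\le f(v)+Re^{-B}\le f(v)+\delta.
\]
Thus the minimum of $\max\{\delta,f\}$ on the box $[-M,0]^{N\setminus S}$ lies between $\mu(S,t)$ and $\mu(S,t)+\delta$.

The function $\log\max\{\delta,f\}$ is convex, and it is $m$-Lipschitz in the maximum norm. It can be evaluated to any precision in polynomial time by factoring out the largest exponential in each sum. The ellipsoid method \cite[Theorem 4.3.13]{gls} minimizes such a function on the box within an additive error $\eta$, in time polynomial in the input length, $\log M$ and $\log(1/\eta)$. We therefore obtain in polynomial time a number $\tilde\mu(S,t)$ with
\[
\mu(S,t)\le\tilde\mu(S,t)\le\mu(S,t)+2\delta.
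\]

Choose $\pi$ greedily with respect to $\tilde\mu$, and let $\tilde\Lambda=\max_k\tilde\mu(S_k,\pi_k)$. By (\ref{step}) and induction, $\tilde\mu(S_k,\pi_k)\le\Lambda(\A)+2k\delta$. With (\ref{upper}) this gives $\Lambda(\A)\le\tilde\Lambda\le\Lambda(\A)+\varepsilon a$.

Finally, if $\Lambda(\A)>0$, then $\Lambda(\A)\ge a$. Indeed, each row in the support of an optimal $x$ has a nonzero entry with all its indices in that support, so the indicator of the support forms a subeigenpair with $a$. Return $0$ if $\tilde\Lambda<a$, and $\tilde\Lambda$ otherwise.
\end{proof}

We now compare the new radius with earlier ones.

\begin{thm}\label{compare}
Let $\A\in\mathbb{R}^{[m,n]}$. Then
\[
\Lambda(\A)\le\Omega_{max}(\A)\le\max_iR_i\qquad\text{and}\qquad\Lambda(\A)\le\rho_H(|\A|).
\]
\end{thm}
\begin{proof}
Take a subeigenpair with $\lambda=\Lambda(\A)$ and $x_t=\|x\|_\infty=1$. Row $t$ gives $\lambda\le R_t$. For $j\ne t$, rows $t$ and $j$ give $\lambda(1,x_j)^T\le C_{t,j}(1,x_j)^T$, so $\lambda\le\bar\Omega_{t,j}$. This proves the first inequality, and the second is immediate. Also $\lambda x_i^{m-1}\le\lambda x_i\le F_i(x)$ for all $i$. By the Collatz--Wielandt formula for nonnegative tensors \cite{yy}, the existence of such a nonzero $x\ge0$ implies $\lambda\le\rho_H(|\A|)$.
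\end{proof}

\begin{remark}\rm
Theorem \ref{zhao} corresponds to the first two levels of $\mu$. We have $\mu(N,t)=R_t$. If $S=N\setminus\{j\}$ and $y_j=s\le1$, then
\[
F_t(y)\le r_t^{\overline\Delta_j}+s\,r_t^{\Delta_j},\qquad F_j(y)/s\le r_j^{\Delta_j}+r_j^{\overline\Delta_j}/s.
\]
The infimum over $s>0$ of the larger right side is $\bar\Omega_{t,j}$.
\end{remark}

\begin{remark}\rm
The set $\Omega(\A)$ of \cite[Theorem 4]{zhao} need not contain $\Gamma(\A)$, but it need not contain $\sigma(\A)$ either. For the diagonal tensor of order $4$ with diagonal $(4,4,1)$, it equals $\{|z|\le1\}\cup\{|z|=4\}$. It misses the $Z$-eigenvalue $2$, whose eigenvector is $(1,1,0)^T/\sqrt2$. The case distinction in that proof depends on $j$, so it cannot be moved outside the intersection over $j$. Theorem \ref{compare} shows that the bound $\Omega_{max}(\A)$ is valid nevertheless.
\end{remark}

\begin{example}\rm
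For the tensor of \cite[Example 2]{zhao},
\begin{align*}
F_1&=3x_1^2+6x_1x_2+x_1x_3+2x_2^2+5x_2x_3,\\
F_2&=3x_1^2+4x_1x_2+5x_1x_3+6x_2x_3+x_3^2,\\
F_3&=0.5x_1^2+5x_1x_2+3x_2^2+2x_2x_3.
\end{align*}
The row sums are $17$, $19$ and $10.5$, so $\pi_1=3$. With $y=(1,1,s)^T$, the three ratios $F_i(y)/y_i$ are $11+6s$, $7+11s+s^2$ and $2+8.5/s$. This gives $\mu(\{1,2\},1)\approx14.9410$, which is Zhao's bound, and $\mu(\{1,2\},2)\approx14.7669$. So $\pi_2=2$. The vector $(1,0.985,0.654)^T$ shows that $\mu(\{1\},1)<14.73$. Hence $\Lambda(\A)\approx14.7669$.
\end{example}

\begin{example}\rm
Let $m=3$ and $n\ge3$. Let $a_{ijk}=1$ if exactly one index is $1$, and $a_{ijk}=0$ otherwise. This tensor is symmetric, and with $s=x_2+\dots+x_n$ we have $\A x^3=3x_1s^2$. Hence $\varrho(\A)=2(n-1)/\sqrt3$.

A subeigenpair with $\lambda>0$ has $s>0$. Adding rows $2,\dots,n$ gives $\lambda s\le2(n-1)x_1s$, so $\Lambda(\A)\le2(n-1)$, and $x=\one$ attains this value. Thus $\Lambda(\A)=\sqrt3\,\varrho(\A)$ for every $n$, whereas $\Omega_{max}(\A)\ge r_1^{\overline\Delta_2}=(n-2)^2$.
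\end{example}

\section{An upper bound for the $Z$-spectral radius with a guaranteed ratio}
In this section we compare $\Lambda(\A)$ with $\varrho^*(\A)$. We also recover part of the Euclidean normalization by covering the sphere with boxes, in the spirit of the coverings behind \cite{so}.

For $u>0$, let $\A_u$ have entries $a_{ii_2\cdots i_m}u_{i_2}\cdots u_{i_m}/u_i$. The substitution $x_i=u_iz_i$ shows that $\Lambda(\A_u)$ is the largest $\lambda$ in a subeigenpair of $\A$ with $x\le u$. Let $k=h^2\le n$, where $h$ is a positive integer. Partition $N$ into blocks $N_1,\dots,N_k$ of size at most $\lceil n/k\rceil$. Let $U_k$ consist of the vectors equal to $c_b/h$ on $N_b$, where $c_b\in\{1,\dots,h\}$ and $\sum_bc_b^2\le4k$. Put
\[
\Lambda_k(\A)=\max_{u\in U_k}\Lambda(\A_u).
\]

\begin{thm}\label{ratio}
Let $\A\in\mathbb{R}^{[m,n]}$.

\emph{(i)} $\varrho^*(\A)\le\Lambda(\A)\le n^{(m-2)/2}\varrho^*(\A)$, and the factor is attained.

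\emph{(ii)} $\Lambda(\A)=\varrho^*(\A)$ if and only if $\Lambda(\A)=\max_i|a_{i\cdots i}|$.

\emph{(iii)} $\varrho^*(\A)\le\Lambda_k(\A)\le\Lambda(\A)$, $\ |U_k|\le4^k$, and
\[
\Lambda_k(\A)\le(4\lceil n/k\rceil)^{(m-2)/2}\varrho^*(\A).
\]
In particular, for rational $\A$, an upper bound within a factor $O_m((n/\log n)^{(m-2)/2})$ of $\varrho^*(\A)$ can be computed in polynomial time.
\end{thm}
\begin{proof}
By (\ref{scale}) and Lemma \ref{basic}, every subeigenpair satisfies
\begin{equation}\label{norms}
\lambda\le\|x\|_2^{m-2}\varrho^*(\A)\qquad\text{and}\qquad\lambda\le\|x\|_\infty^{m-2}\Lambda(\A).
\end{equation}
This gives the inequalities in (i). For the all-ones tensor, $\Lambda=n^{m-1}$ and $\varrho^*=n^{m/2}$.

For (ii), coordinate vectors show that $\max_i|a_{i\cdots i}|\le\varrho^*(\A)$. This settles the ``if'' part and the case $\Lambda(\A)=0$. Suppose that $\Lambda(\A)=\varrho^*(\A)>0$, and take a subeigenpair $(\varrho^*(\A),x)$ with $\|x\|_2=1$. By (\ref{norms}), $\|x\|_\infty=1$. So $x$ is a coordinate vector, and the corresponding row gives $\varrho^*(\A)\le|a_{i\cdots i}|$.

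For (iii), let $x\ge0$ be a unit vector and put $c_b=\max\{1,\lceil h\|x_{N_b}\|_2\rceil\}$. Then $\|c\|_2\le h+\sqrt k=2\sqrt k$, so $x\le u$ for some $u\in U_k$. Hence $\varrho^*(\A)\le\Lambda_k(\A)$. Every $u\in U_k$ satisfies $u\le\one$ and $\|u\|_2^2\le4\lceil n/k\rceil$. The first fact gives $\Lambda_k(\A)\le\Lambda(\A)$, and the second gives the displayed estimate by (\ref{norms}). Also $\sum_bc_b\le2k$ by Cauchy--Schwarz, so $|U_k|\le\binom{2k}{k}\le4^k$. For the last claim, take $h=\lfloor\sqrt{\log_2n}\rfloor$ and apply Theorem \ref{poly} at most $n^2$ times.
\end{proof}

\begin{remark}\rm
Part (ii) explains the equality observed in \cite[Example 1]{zhao}. For a weakly symmetric nonnegative tensor, $\Omega_{max}(\A)$ can equal $\varrho(\A)$ only when both equal the largest diagonal entry.
\end{remark}

On a particular tensor, a bound that uses $\|x\|_2=1$ may be smaller than $\Lambda(\A)$. The next example shows that the usual bounds nevertheless have no guarantee like Theorem \ref{ratio}.

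\begin{example}\rm
Let $n\ge3$, $d=m-1$ and $0<\eta<1$. Let $\A$ be the nonnegative tensor with
\[
F_1(x)=\eta x_n^d,\qquad F_{i+1}(x)=x_i^d\quad(1\le i<n).
\]
For a subeigenpair with $x\le\one$, induction on $j$ gives $\lambda^{1+d+\dots+d^{j-1}}x_j\le\eta^{d^{j-1}}$. Choosing $j$ with $x_j=1$, we obtain
\[
0<\varrho^*(\A)\le\Lambda(\A)\le\eta^{1/2}.
\]
On the other hand, $\eta^{1/n}$ is an $H$-eigenvalue. Also $\max_{\|x\|_2=1}|\A x^m|\ge2^{-m/2}$, and this maximum is a lower bound for the spectral norm.

Now omit any row $j$ from (\ref{sub}). The other $n-1$ inequalities hold with $\lambda=n^{-(m-2)/2}$ and the normalized indicator of $\{j,\dots,n\}$, for which $x_n$ is a largest component. So an argument that locates a largest component and then uses fewer than $n$ row inequalities cannot give less than $n^{-(m-2)/2}$, whatever use it makes of $\|x\|_2=1$. As $\eta\to0$, the ratio of each of these bounds to $\varrho^*(\A)$ tends to infinity.
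\end{example}

Finally, we ask whether another efficient bound could have a much smaller exponent. Fix an integer $r\ge2$ and reals $0<\alpha<\beta<r-1$ and $0<\gamma<1/2$. Consider two random $r$-uniform hypergraphs on $q$ vertices. In the \emph{null} model, each $r$-set is an edge independently with probability $q^{-\beta}$. In the \emph{planted} model, each vertex first joins a hidden set $K$ independently with probability $q^{\gamma-1}$, and the edge probability inside $K$ is raised to $q^{-\alpha}$.

The \emph{planted dense subhypergraph conjecture} states that, if $\alpha>\beta\gamma$, no randomized polynomial-time test distinguishes the two models with error tending to $0$ as $q\to\infty$. It is a version of the Dense versus Random conjecture of \cite{cdm}, and it is proved for low-degree polynomial tests in \cite{dmw}. Our reduction is modelled on its use for Minimum $k$-Union in \cite{cdm}.

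\begin{thm}\label{hard}
Assume the planted dense subhypergraph conjecture, and fix $m\ge105$. Then no polynomial-time algorithm returns, for every nonnegative rational $\A\in\mathbb{R}^{[m,n]}$, a number between $\varrho^*(\A)$ and $n^{(m-2)/2-5\sqrt m}\varrho^*(\A)$.
\end{thm}
\begin{proof}
Put
\[
r=m-1,\qquad\gamma=r^{-1/2},\qquad\alpha=\sqrt r-2,\qquad\beta=r-3\sqrt r.
\]
These parameters are admissible, and $\beta\gamma=\sqrt r-3<\alpha$. Let $T$ be the power of $r$ with $q\le T<rq$. Given a hypergraph, assign its edges independently and uniformly to groups $E_1,\dots,E_T$. For $x\in\mathbb{R}^q_{\ge0}$ put
\[
g_t(x)=\sum_{e\in E_t}\prod_{i\in e}x_i,\qquad G(x)=\prod_{t=1}^Tg_t(x)^{1/T}.
\]
Take a complete $r$-ary tree with leaves $1,\dots,T$ and root $o$. Use one variable $x_i$ for each vertex of the hypergraph and one variable $z_v$ for each node of the tree. The dimension $n$ satisfies $q\le n\le q+2T$. Define $\A\ge0$ of order $m$ by the rows
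\[
F_t=g_t(x)/T,\qquad F_v=T^{r-1}\prod_{w\text{ child of }v}z_w,\qquad F_i=(Tz_o)^r,
\]
for leaves $t$, internal nodes $v$ and vertices $i$, respectively. By (\ref{scale}) and Lemma \ref{basic},
\begin{equation}\label{minnorm}
\varrho^*(\A)=\max\{\|y\|_2^{-(m-2)}:y=(x,z)\ge0,\ y\ne0,\ y\le F(y)\},
\end{equation}
with value $0$ if there is no such $y$. Below, ``w.h.p.'' means with probability tending to $1$.

Case I: the planted model. W.h.p.\ $q^\gamma/2\le|K|\le2q^\gamma$. Since $\gamma r-\alpha=2$, the number of edges inside $K$ in a given group is then binomial with mean of order $q$. So w.h.p.\ every group contains such an edge. Let $x$ be the indicator of $K$, and let $z_v=1/T$ for all $v$. Then $y\le F(y)$ and
\begin{equation}\label{yes}
\|y\|_2^2\le2q^\gamma+2/T\le3q^\gamma.
\end{equation}

Case II: the null model. List a choice of $r$-sets $e_1,\dots,e_T$ as a sequence of $rT$ vertices. Let $p$ be its empirical distribution and $H(p)=-\sum_ip_i\log p_i$. There are at most $2^{rT+q}\le2^{(r+1)T}$ possible $p$, and at most $e^{rTH(p)}$ sequences for each. A given choice satisfies $e_t\in E_t$ for all $t$ with probability at most $(q^{-\beta}/T)^T$. Hence the expected number of such choices with $rH(p)\le\beta\log q$ is at most $(2^{r+1}/q)^T$. W.h.p.\ there is none, and there are at most $q^{r-\beta}$ edges. Assume both events.

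Given $x\geq0$ with $G(x)>0$, let $e_t$ give the largest term of $g_t(x)$. The weighted arithmetic--geometric mean inequality gives $\prod_ix_i^{2p_i}\le e^{-H(p)}\|x\|_2^2$. Therefore
\begin{equation}\label{G}
G(x)\le q^{r-\beta}\prod_ix_i^{rp_i}\le q^{r-3\beta/2}\|x\|_2^r.
\end{equation}
Now let $y=(x,z)$ be as in (\ref{minnorm}). Going up the tree shows that $x\ne0$ and $Tz_o\le G(x)^T$. Thus $0<\|x\|_\infty\le G(x)^{rT}$, and
\[
G(x)\le q^r\|x\|_\infty^r\le q^rG(x)^{r^2T}.
\]
It follows that $G(x)\ge1/2$ for large $q$. By (\ref{G}),
\begin{equation}\label{no}
\|y\|_2\ge\tfrac12\,q^{1/2-9/(2\sqrt r)}.
\end{equation}

By (\ref{minnorm}), (\ref{yes}) and (\ref{no}), the lower bound for $\varrho^*(\A)$ in Case I exceeds the upper bound in Case II by a factor at least
\[
c_m\,q^{(m-2)(1/2-5/\sqrt r)},\qquad c_m>0.
\]
This exponent is strictly larger than $(m-2)/2-5\sqrt m$, and $n=\Theta(q)$. An algorithm as in the statement would therefore distinguish the two models.
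\end{proof}

\section{Conclusion}
The row inequalities and $|x_i|\le1$ determine exactly the disc $\Gamma(\A)$. Its radius is reached by releasing the components one at a time, and it is computable in polynomial time. The refinement $\Lambda_k(\A)$ is within a factor $O_m((n/\log n)^{(m-2)/2})$ of $\varrho^*(\A)$ for every real tensor. Under the planted dense subhypergraph conjecture, the best exponent achievable in polynomial time is $m/2-O(\sqrt m)$. The best exponent for small orders, including $m=3$, remains open.

\end{document}
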